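# A Tight Trade-off between Memory and Data Access for Low Multi-linear Rank Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how often a dense $n\times\cdots\times n$ tensor of order $d\ge3$ must be read to compute its best low multi-linear rank approximation to accuracy $n^{-b}$ with $n^\alpha$ bits of memory. For well-posed tensors the answer is $\Theta(b)$ times when $1<\alpha<2$, and $\log_k b+O(1)$ times when $k<\alpha<k+1$ and $2\le k\le d-1$. The upper bound is attained by storing latent tensors with $k$ uncompressed modes. The lower bound holds for every algorithm whose sequence of entry accesses is independent of the data, including partial, reshuffled and randomly sampled passes. It holds with high probability for a known rank-one tensor plus Gaussian noise.

## 1. Introduction

The Tucker format is a standard tool for compressing multi-way data [12]. For fixed ranks it replaces the $n^d$ entries of a tensor $\mathcal X$ by $O(n)$ numbers. When $\mathcal X$ is large, the main costs of computing this representation are working memory and repeated access to the entries.

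Hamed and Hosseini [9] proposed Riemannian Preconditioned Coordinate Descent (RPCD) as a memory efficient alternative to second-order methods. RPCD stores only the projected tensors $\mathcal Y_i$, in which every mode but one is compressed. They suggested that latent tensors lying between $\mathcal X$ and $\mathcal Y_i$ might reduce the cost further. This raises two questions. What can latent tensors achieve, and could some other method achieve it with less memory?

We answer both for all algorithms with a data-independent access pattern. Let $p^*n^d$ be the number of entry reads needed for accuracy $n^{-b}$ with $n^\alpha$ bits. For $b$ from a constant up to a bound that grows with $n$ (Corollary 5.8), we prove
$$
p^*=\begin{cases}\Theta(b), & 1<\alpha<2,\\ \log_k b+O(1), & k<\alpha<k+1,\quad 2\le k\le d-1.\end{cases}\tag{1.1}
$$
Thus superlinear convergence needs essentially quadratic memory, and an order of convergence above two needs essentially cubic memory. Our contributions are as follows.

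- We give an iteration on latent tensors with $k$ uncompressed modes. It has order $k$ per pass and needs no initial guess (Theorem 4.2).
- We prove a matching lower bound (Theorem 5.7). It restricts neither what is stored nor how it is processed. It counts individual reads, so it also covers incremental and stochastic methods.
- The lower bound holds for typical inputs, namely the rank-one case of the low-rank-plus-noise model used in the experiments of [9]. On these inputs, warm-started RPCD is optimal up to a constant factor in its memory class (Corollary 5.9).

### 1.1. Related work

Alternating methods such as HOOI [5] store $O(n)$ numbers. Their convergence is studied in [14, 20]. The Newton–Grassmann method [8] converges quadratically and forms a Hessian with $\Theta(n^2)$ entries. Contractions with two uncompressed modes also drive the pairwise perturbation method of Ma and Solomonik [15]. Our algorithm combines their $k$-mode analogue with the randomized range finder [10]. Streaming Tucker algorithms such as [19] give quasi-optimal approximations, whereas we ask for the optimum to high accuracy.

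The closest lower bounds are those of Dudeja and Hsu [7] for memory-bounded tensor PCA, and of Kacham and Woodruff [11] for adaptive linear measurements. Both concern finding a weak signal to constant accuracy. Here the signal is strong and may be known, and the difficulty lies in the precision. Dependence on precision has been studied for matrix–vector algorithms [6] and for regression from fresh samples [18]. The question of the optimal order of an iteration is classical [13].

Our proof borrows the separation of variables in an oblivious computation from Alon and Maass [1], with the random coloring of time blocks used in [4]. Its induction resembles pointer chasing [16]. The distance of a rank-one tensor from a subspace is bounded in [2, 3] when the factors have independent or conditionally fresh randomness. Our factors depend strongly on one another, and we use a deterministic packing lemma instead.

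Section 2 gives the definitions. Section 3 states the problem and the algorithm, which is analyzed in Section 4. Section 5 proves the lower bound, and Section 6 concludes.

## 2. Preliminaries and background

The order $d\ge3$, the rank $r$ and the parameters $\alpha,\mu,\sigma$ below are fixed, and $n$ is sufficiently large. Implicit constants may depend on the fixed parameters.

### 2.1. Definitions

We write $X_{(i)}$ for the mode-$i$ unfolding of $\mathcal X$, and call its $a$th row the *slice* $(i,a)$. For vectors $u_1,\dots,u_d$ we put $u^{(i)}=\bigotimes_{l\ne i}u_l$. The Euclidean and Frobenius norms are denoted by $\|\cdot\|$. The spectral norm $\|\cdot\|_2$ of a matrix or tensor is its largest inner product with a rank-one element of unit norm.

Let $\mathcal M_r$ be the set of tensors whose unfoldings all have rank at most $r$. Expanding the core in orthonormal bases gives
$$
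|\langle\mathcal R,\mathcal Z\rangle|\le r^{d/2}\|\mathcal R\|_2\|\mathcal Z\|\qquad(\mathcal Z\in\mathcal M_r).\tag{2.1}
$$

**Definition 2.1 (Well-posed tensor).** A tensor $\mathcal X$ is *$\mu$-well-posed* if $\|\mathcal X\|\le1/\mu$ and there is $\mathcal Z^*\in\mathcal M_r$ such that $\sigma_r(Z^*_{(i)})\ge\mu$ for all $i$ and
$$
\|\mathcal X-\mathcal Z\|^2-\|\mathcal X-\mathcal Z^*\|^2\ge\mu\|\mathcal Z-\mathcal Z^*\|^2\qquad(\mathcal Z\in\mathcal M_r).\tag{2.2}
$$

Let $P_i^*$ project onto the column space of $Z^*_{(i)}$. For $\mathcal Z\in\mathcal M_r$, let $P_i$ be an orthogonal projector of rank $r$ with $P_iZ_{(i)}=Z_{(i)}$. The two projectors have equal rank, so $\sigma_r(Z^*_{(i)})\ge\mu$ implies
$$
\|P_i-P_i^*\|_2=\|(I-P_i)P_i^*\|_2\le\|\mathcal Z-\mathcal Z^*\|/\mu.\tag{2.3}
$$

Given orthogonal projectors $Q_1,\dots,Q_d$ and $J\subseteq[d]$, let $\Pi_J$ apply $Q_i$ in the modes $i\in J$ and $I-Q_i$ in the other modes. The projectors $\Pi_J$ sum to the identity.

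Finally, put $\varphi_1(p)=p$ and $\varphi_k(p)=(k^p-1)/(k-1)$ for $k\ge2$. In both cases $\varphi_k(p+1)=k\varphi_k(p)+1$.

### 2.2. Memory-bounded algorithms

**Definition 2.2 (Oblivious algorithm).** An *oblivious algorithm with $S$ bits and cost $p$* draws a random seed independently of the input. The seed determines a *schedule*, which is a sequence of at most $pn^d$ positions in $[n]^d$, with repetitions allowed. The algorithm reads these entries in turn. After each read it updates an $S$-bit state by an arbitrary measurable function of the seed, the time, the old state and the entry. The output is a function of the seed and the final state.

Only reads and memory are charged. Only the positions must be independent of the data. In particular, a contraction with adaptively chosen factors can be accumulated during a pass in any fixed order. Finite-precision versions of RPCD, HOOI and Newton-type methods are therefore oblivious.

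## 3. Problem statement

Given a well-posed $\mathcal X$, we want a tensor $\hat{\mathcal Z}$ with $\|\hat{\mathcal Z}-\mathcal Z^*\|\le n^{-b}$. For the lower bound we use the model
$$
\mathcal X=s_1\otimes\cdots\otimes s_d+\mathcal E,\qquad\mathcal E=\sigma n^{-d/2}\mathcal N.\tag{3.1}
$$
Here the $s_i$ are arbitrary fixed unit vectors, $\sigma>0$, and $\mathcal N$ has independent standard Gaussian entries. Put $\kappa=n^{(1-d)/2}$. With probability $1-o(1)$ we have $\|\mathcal E\|\le2\sigma$ and $\|\mathcal E\|_2\le C_0\kappa$ for a constant $C_0$. The second bound is the standard estimate $\|\mathcal N\|_2=O(\sqrt n)$ [17].

**Proposition 3.1.** *If $\|\mathcal E\|_2\le C_0\kappa$, then $\mathcal X$ has a unique best rank-one approximation $\lambda u_1\otimes\cdots\otimes u_d$. Its unit factors can be signed so that*
$$
X_{(i)}u^{(i)}=\lambda u_i,\qquad|\lambda-1|+\|u_i-s_i\|=O(\kappa),\qquad\|\lambda u_i-X_{(i)}s^{(i)}\|=O(\kappa^2).\tag{3.2}
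$$
*If also $\|\mathcal E\|\le2\sigma$, then the direct sum of $\mathcal X$ and a diagonal tensor with $r-1$ unit entries is $\mu_0$-well-posed for rank $r$, where $\mu_0=1/(2\sqrt r+2\sigma)$.*

*Proof.* A best approximation maximizes $\lambda=\langle\mathcal X,\bigotimes u_i\rangle$, which gives the first identity. Moreover,
$$
1-C_0\kappa\le\lambda\le\prod_i\langle s_i,u_i\rangle+C_0\kappa .
$$
After an even number of sign changes, every $\langle s_i,u_i\rangle$ is $1-O(\kappa)$. Now $\lambda u_i=c_is_i+E_{(i)}u^{(i)}$ with $c_i=\langle s^{(i)},u^{(i)}\rangle$. This gives $\|u_i-s_i\|=O(\kappa)$, hence $c_i=1-O(\kappa^2)$, and (3.2) follows.

Let $\mathcal Z^*$ be the direct sum of this approximation and the diagonal tensor, and let $\mathcal R$ be the residual. Then $\sigma_r(Z^*_{(i)})\ge1/2$ and $\|\mathcal R\|_2=O(\kappa)$. Take $Q_i=I-P_i^*$. Since $R_{(i)}u^{(i)}=0$, we have $\Pi_J\mathcal R=0$ for $|J|\le1$.

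Let $\mathcal Z\in\mathcal M_r$ and $\Delta=\|\mathcal Z-\mathcal Z^*\|$. For distinct $i,l\in J$, (2.3) gives
$$
\|\Pi_J\mathcal Z\|\le\|Q_iP_i\|_2\|Q_lZ_{(l)}\|\le2\Delta^2 .
$$
By (2.1), the left side of (2.2) equals $\Delta^2-2\langle\mathcal R,\mathcal Z\rangle\ge(1-O(\kappa))\Delta^2$. This proves well-posedness, and the case $r=1$ proves uniqueness. ∎

### 3.1. Latent tensor iteration

Let $k<\alpha<k+1$ with $1\le k\le d-1$. Put
$$
\ell=\lfloor n^{(\alpha-k)/d}\rfloor,\qquad c=\frac{\alpha-k}{5d},\qquad\varepsilon_j=\mu^{-1}n^{-c\varphi_k(j)} .
$$

> **Algorithm 3.1 (Latent tensor iteration).**
>
> 1. Draw matrices $\Omega_i\in\{\pm1\}^{n^{d-1}\times\ell}$ with independent uniform entries. In one pass, form all $X_{(i)}\Omega_i$. Set $\mathcal Z_0=0$ and $U_i=0$.
> 2. For $j=0,\dots,q-1$:
>    - Put $K_i=[X_{(i)}\Omega_i,\ U_i]$. Let $Q_i$ project onto $\operatorname{range}(K_i)^\perp$, and let $\Pi=\sum_{|J|\le k}\Pi_J$.
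>    - In one pass, form the latent tensors $\mathcal Y_I=\mathcal X\times_{i\notin I}K_i^T$ for all $I\subset[d]$ with $|I|=k$.
>    - Let $\mathcal Z_{j+1}$ minimize $\|\Pi\mathcal X-\mathcal Z\|$ over $\mathcal Z\in\mathcal M_r$ with $\|\mathcal Z-\mathcal Z_j\|\le\varepsilon_j$. Store its core and its orthonormal factors $U_i$.
> 3. Return $\mathcal Z_q$.

The minimization needs no access to $\mathcal X$, because $\mathcal Y_I$ and the $K_i$ determine $\Pi_J\mathcal X$ for every $J\subseteq I$. For $k=1$ and without the random columns, the latent tensors are the projected tensors of RPCD.

## 4. Convergence analysis

The order of convergence comes from the following estimate on the components that the latent tensors omit.

**Lemma 4.1 (Omitted components).** *Let $\mathcal X$ be $\mu$-well-posed. Suppose that each $Q_i$ annihilates the mode-$i$ unfolding of $\mathcal Z_j$, and that $\mathcal Z^*$ and $\mathcal Z\in\mathcal M_r$ lie within $\varepsilon$ of $\mathcal Z_j$. Then for $|J|>k$,*
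$$
\|\Pi_J(\mathcal Z-\mathcal Z^*)\|=O(\varepsilon^k)\,\|\mathcal Z-\mathcal Z^*\|.
$$

*Proof.* We have $\|Q_iP_i^*\|_2\le\|Q_iZ^*_{(i)}\|/\mu\le\varepsilon/\mu$, so $\|Q_iP_i\|_2\le3\varepsilon/\mu$ by (2.3). With products taken over $k+1$ modes of $J$,
$$
\Big(\bigotimes Q_i\Big)(\mathcal Z-\mathcal Z^*)=\Big(\bigotimes Q_iP_i\Big)(\mathcal Z-\mathcal Z^*)+\Big(\bigotimes Q_iP_i-\bigotimes Q_iP_i^*\Big)\mathcal Z^*.
$$
The first term satisfies the bound. Telescope the second. Each resulting term has $k$ factors of norm $O(\varepsilon)$ and one factor $Q_i(P_i-P_i^*)$, to which (2.3) applies. ∎

**Theorem 4.2 (Global convergence of order $k$).** *For $q\le(\log n)^{1/4}$, Algorithm 3.1 can be run as an oblivious algorithm with $n^\alpha$ bits and cost $q+1$. For every $\mu$-well-posed $\mathcal X$, with probability at least $0.9$,*
$$
\|\mathcal Z_q-\mathcal Z^*\|\le\mu^{-1}n^{-c\varphi_k(q)}.
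$$

*Proof.* Round the input entries, and the entries of each new core and factor, to a dyadic grid of width $\Theta(\varepsilon_qn^{-2d})$. This changes the tensors by $o(\varepsilon_q)$. The sketches and latent tensors of the rounded input $\tilde{\mathcal X}$ can be stored exactly with $n^{o(1)}$ bits per entry. The total memory is $n^{k+o(1)}(\ell+r)^{d-k}\le n^\alpha$ bits.

Put $M=\tilde X_{(i)}$ and $H=M\Omega_i\Omega_i^TM^T/\ell$. Then $\mathbb E\|H-MM^T\|^2\le3\|M\|^4/\ell$, and $Q_iHQ_i=0$ in every iteration. By Markov's inequality, with probability at least $0.9$, all modes and all iterations satisfy
$$
\|Q_i\tilde X_{(i)}\|_2\le\|H-MM^T\|^{1/2}=O(\ell^{-1/4}).
$$

Assume $\|\mathcal Z_j-\mathcal Z^*\|\le\varepsilon_j$, which holds for $j=0$. Let $\mathcal Z$ be the next minimizer and $\Delta=\|\mathcal Z-\mathcal Z^*\|$. Since $\mathcal Z^*$ is feasible, (2.2) gives
$$
\mu\Delta^2\le2\langle\Pi\tilde{\mathcal X}-\mathcal X,\mathcal Z-\mathcal Z^*\rangle\le2\sum_{|J|>k}|\langle\tilde{\mathcal X},\Pi_J(\mathcal Z-\mathcal Z^*)\rangle|+o(\varepsilon_q)\Delta .
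$$
For $i\in J$, the mode-$i$ unfolding of $\Pi_J(\mathcal Z-\mathcal Z^*)$ has rank at most $2r$ and is fixed by $Q_i$. By Lemma 4.1, each summand is therefore $O(\ell^{-1/4}\varepsilon_j^k\Delta)$. Hence $\Delta=o(\varepsilon_{j+1})$, and the induction continues after rounding. ∎

## 5. Optimality analysis

Fix $1\le k\le d-1$ and $k\le\alpha<k+1$. Consider an oblivious algorithm with $S\le n^\alpha$ bits and cost $p\le(\log n)^{1/4}$, run on (3.1). All estimates below are uniform in the algorithm, so we fix its seed.

We will cut time into about $p$ intervals and find a set of entries $V_t$ that is not read in interval $t$. Suppose that the memory and the entries in $V_t$ leave the solution uncertain at scale $\rho$. We show that the memory and the entries *outside* $V_t$ then leave it uncertain at scale about $\rho^k$. Otherwise, resampling the outside entries would produce more linear equations for $V_t$ than the memory can hold.

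Put $\gamma=(k+1-\alpha)/2$, $T=\lfloor p\rfloor+2$, $\theta=\exp(-(\log n)^{2/3})$ and $\nu=\sqrt\theta$. Define
$$
m_T=n,\quad m_{t-1}=\lfloor\theta^4m_t\rfloor,\qquad\rho_0=1,\quad\delta_t=\rho_{t-1}^kn^{-3d^2},\quad\rho_t=\delta_tn^{-d^2}.
$$
Then $m_t=n^{1-o(1)}$ for all $t$, $\rho_T=n^{-4d^2\varphi_k(T)}$, and $\log(1/\rho_T)=n^{o(1)}$.

### 5.1. Separating the schedule

**Lemma 5.1.** *The schedule can be cut into consecutive intervals $I_1,\dots,I_T$, and these into $B=n^{o(1)}$ blocks, so that there are disjoint sets $V_1,\dots,V_T\subset[n]^d$ with the following properties.*

1. *No position of $V_t$ is read in $I_t$.*
2. *Each block reads positions of at most one $V_t$.*
3. *$V_t\subseteq A_1^t\times\cdots\times A_d^t$, where $|A_i^t|=m_t$ for $i\le k+1$ and $|A_i^t|=1$ otherwise. Moreover, $|V_t|\ge\nu m_t^{k+1}$.*

*Proof.* Take intervals of length at most $\lceil pn^d/T\rceil$. Each misses at least $n^d/T-1$ positions. At most $n^d/(2T)$ positions are read more than $2T^2$ times in total. So at least $n^d/(3T)$ positions are missed by $I_t$ and read at most $2T^2$ times. Call them *$t$-eligible*.

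Cut the intervals into $O(T/\theta)$ blocks of length at most $\theta n^d$. Color all blocks and positions independently and uniformly with colors in $[T]$. Let $V_t$ consist of the $t$-eligible positions of color $t$ that are read only in blocks of color $t$. These sets are disjoint and satisfy properties 1 and 2.

We have $\mathbb E|V_t|\ge\pi_0n^d$, where
$$
\pi_0=T^{-2T^2-2}/3\ge\exp\big(-O(\sqrt{\log n}\,\log\log n)\big).
$$
Two memberships are independent unless the positions share a block, so $\operatorname{Var}|V_t|\le3T^2\theta n^{2d}$. By Chebyshev's inequality, some coloring gives every $V_t$ density at least $\pi_0/2\ge\nu$. By averaging, $V_t$ has density at least $\nu$ in some box of the required shape. Intersect $V_t$ with that box. ∎

### 5.2. Geometry of the solutions

When Proposition 3.1 applies, we call $z(\mathcal X)=(\lambda,u_1,\dots,u_d)$ the *solution* and write $v_i=\lambda u_i$. The distance between two points of $\mathbb R\times(\mathbb R^n)^d$ is the largest Euclidean distance among their $d+1$ components.

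For $t\ge2$, let $L_l^t=\operatorname{span}(s_l,\ e_a:a\in A_l^{t-1})$, where the $e_a$ are coordinate vectors. Let $\mathbb L_i^t$ be spanned by the vectors obtained from $s^{(i)}$ by replacing one factor $s_l$ with an element of $L_l^t$. Its dimension is $O(m_{t-1})$.

**Lemma 5.2 (Good tensors).** *With probability $1-o(1)$, the tensor $\mathcal X$ is* good, *meaning that the following hold.*

- **(G1)** *$\|\mathcal E\|_2\le C_0\kappa$.*
- **(G2)** *For all $t$ and $i$, at most $\theta|A_i^t|$ indices $a\in A_i^t$ have $|v_i(a)|<n^{-d}$.*
- **(G3)** *For all $t\ge2$, $i\le k+1$, unit $y\in\mathbb L_i^t$ and $\beta\in\mathbb R$, at most $\theta m_t/2$ indices $a\in A_i^t$ have $|(\beta s_i+N_{(i)}y)(a)|\le\theta/4$.*

*Proof.* (G1) was noted in Section 3.

Each coordinate of $X_{(i)}s^{(i)}$ is Gaussian with standard deviation $\sigma n^{-d/2}$. Its modulus is below $n^{-d/2-1/4}$ with probability $O(n^{-1/4})$. Since $\kappa^2\le n^{-d/2-1/2}$, (3.2) and Markov's inequality give (G2).

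For (G3), fix $t$ and $i$. For fixed $y$ and $\beta$, each index is counted with probability at most $\theta/5$. Associate with $a$ the point formed by $s_i(a)$ and the projection of row $a$ of $N_{(i)}$ onto $\mathbb L_i^t$. These points are independent, and we are counting those that lie in a slab. Slabs in dimension $O(m_{t-1})$ cut out at most $n^{O(m_{t-1})}$ subsets of the points. By symmetrization and Hoeffding's inequality, the expected largest deviation of the count from its mean is
$$
O\big(\sqrt{m_{t-1}m_t\log n}\big)=O\big(\theta^2m_t\sqrt{\log n}\big).
$$
So (G3) fails with probability $O(T\theta\sqrt{\log n})=o(1)$. ∎

The noise carries a change of the entries in $V_{t-1}$ to almost all coordinates of the next box.

**Lemma 5.3 (Spreading).** *Let $t\ge2$, and let $\mathcal X,\mathcal X'$ be good tensors that agree outside $V_{t-1}$. Suppose that their solutions are within distance $4\tau$ and that $\|u_j-u_j'\|\ge\tau>0$. Then for every $i\le k+1$ with $i\ne j$,*
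$$
|v_i(a)-v_i'(a)|\ge\tau n^{-d}\quad\text{for all but }\theta m_t\text{ indices }a\in A_i^t .
$$

*Proof.* By (3.2), $v_l-v_l'$ is the sum of a multiple of $s_l$, a vector supported on $A_l^{t-1}$, and $E_{(l)}(u^{(l)}-u'^{(l)})$. The last vector has norm $O(\kappa\tau)$. Also,
$$
v_l-v_l'=\lambda(u_l-u_l')+(\lambda-\lambda')s_l+O(\kappa\tau).
$$
Thus $u_l-u_l'$ is within $O(\kappa\tau)$ of $L_l^t$. It is orthogonal to $u_l+u_l'=2s_l+O(\kappa)$. Hence $u_l-u_l'=b_l+O(\kappa\tau)$ for some $b_l\in L_l^t\cap s_l^\perp$.

Telescoping gives $u^{(i)}-u'^{(i)}=y_0+y_1$. Here $y_0\in\mathbb L_i^t$ is the sum over $l\ne i$ of $s^{(i)}$ with $s_l$ replaced by $b_l$, and $y_1$ is a sum of $O(1)$ rank-one tensors of norm $O(\kappa\tau)$. The terms of $y_0$ are orthogonal, so $\|y_0\|\ge\|b_j\|\ge\tau/2$.

For $a\notin A_i^{t-1}$ the two tensors have the same slice $(i,a)$. So, for a scalar $\beta$ independent of $a$,
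$$
v_i(a)-v_i'(a)=\sigma n^{-d/2}(\beta s_i+N_{(i)}y_0)(a)+O(\kappa^2\tau).
$$
By (G3), the first term has modulus at least $\sigma\theta n^{-d/2}\tau/8$ outside $\theta m_t/2$ indices of $A_i^t$. This dominates both the error term and $\tau n^{-d}$. The total number of exceptions is at most $\theta m_t/2+m_{t-1}\le\theta m_t$. ∎

The next lemma is the source of the exponent $k$. It does not assume independence between modes.

**Lemma 5.4 (Packing).** *Fix an integer $j\ge0$ and a constant $\gamma'>0$. Let $m\le n$, let $m$ and $h$ be $n^{1-o(1)}$, and let $0<\eta\le1$ with $\log(1/\eta)\le n^{o(1)}$. Let $D\subseteq[m]^j$ have more than $j\theta m^j$ elements, and let $W\subseteq\mathbb R^D$ be a subspace of dimension at most $n^{j-\gamma'}$. Consider an indexed family of tuples $(v_1,\dots,v_j)$ of vectors in $\mathbb R^m$ of norm at most $2$, such that:*

1. *For any two members and every $i$, $|v_i(a)-v_i'(a)|\ge\eta$ for all but $\theta m$ indices $a$.*
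2. *For every member, $(v_1\otimes\cdots\otimes v_j)|_D$ is within $\delta=\frac12(\eta/n)^j$ of $W$.*

*Then the family has at most $2^h$ members.*

*Proof.* We use induction on $j$. For $j=0$, the set $D$ is one point, $W=0$ and the empty product is $1$. So the family is empty.

Let $j\ge1$ and $w=\lfloor h/(2j\log_2(9/\delta))\rfloor=n^{1-o(1)}$. Partition $[m]^{j-1}$ into $g=n^{o(1)}$ boxes $\omega$ with sides at most $w$. Put $D^\omega=D\cap([m]\times\omega)$, and let $D_a^\omega\subseteq\omega$ be its section at first index $a$.

*Step 1: a few sections almost determine the rest.* Fix $\omega$. Let the columns of $\Phi$ be an orthonormal basis of the restriction $W^\omega$ of $W$ to $D^\omega$. Let $\Phi_a$ consist of the rows in section $a$. For $A\subseteq[m]$ put
$$
H=\delta^2I+\sum_{a\in A}\Phi_a^T\Phi_a .
$$
Let $W_a^\omega$ be spanned by the eigenvectors of $\Phi_aH^{-1}\Phi_a^T$ with eigenvalue greater than $1$. This space is zero for $a\in A$.

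Start with $A=\emptyset$. Add an index $a$ whenever $\dim W_a^\omega>f$, where $f=n^{j-\gamma'}\log_2(2/\delta^2)/w$. Each addition multiplies $\det H$ by more than $2^f$. Since $\delta^2I\preceq H\preceq2I$, the process stops with $|A|\le w$. At that point every $W_a^\omega$ has dimension at most $f$. Every $y=\Phi\xi\in W^\omega$, with sections $y_a$, then satisfies
$$
\operatorname{dist}(y_a,W_a^\omega)^2\le\xi^TH\xi=\delta^2\|y\|^2+\sum_{a'\in A}\|y_{a'}\|^2.\tag{5.1}
$$

*Step 2: removing one factor.* The ball of radius $2$ in dimension at most $w$ can be partitioned into at most $(9/\delta)^w$ cells of diameter at most $\delta$. Label a member by the cells containing $v_1|_A$ and the restrictions of $v_2,\dots,v_j$ to the sides of $\omega$. There are at most $2^{h/2}$ labels. Discard each member that is alone with its label for some $\omega$. This removes at most $g2^{h/2}$ members.

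Take a remaining member $v$, a box $\omega$, and another member $v'$ of the original family with the same label. Put $\psi=v_2\otimes\cdots\otimes v_j$. By condition 2, the restriction of $(v_1-v_1')\otimes\psi$ to $D^\omega$ is within $O(\delta)$ of some $y\in W^\omega$. This $y$ has norm $O(1)$, and its restriction to the sections in $A$ has norm $O(\delta)$. So (5.1) gives
$$
|v_1(a)-v_1'(a)|\cdot\operatorname{dist}(\psi|_{D_a^\omega},W_a^\omega)=O(\delta)\qquad\text{for all }a .
$$
By condition 1, the distance is $O(\delta/\eta)$ for all but $\theta m$ indices $a$. Among these choose $a(\omega)$ with the largest section. Then $|D_{a(\omega)}^\omega|\ge|D^\omega|/m-\theta|\omega|$.

*Step 3: induction.* Group the remaining members by the function $a(\cdot)$. There are at most $m^g\le2^{h/4}$ groups. For one group put
$$
D'=\bigcup_\omega D_{a(\omega)}^\omega,\qquad W'=\bigoplus_\omega W_{a(\omega)}^\omega .
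$$
Then $|D'|>(j-1)\theta m^{j-1}$ and $\dim W'\le gf\le n^{j-1-\gamma'/2}$. Each $\psi|_{D'}$ is within $O(\sqrt g\,\delta/\eta)\le\frac12(\eta/n)^{j-1}$ of $W'$. By induction with $h/2$ and $\gamma'/2$, the group has at most $2^{h/2}$ members. The family therefore has at most $g2^{h/2}+2^{3h/4}\le2^h$ members. ∎

Fix $t$. Call a slice $(i,a)$ with $i\le k+1$ *heavy* if it contains at least $\nu m_t^k/2$ positions of $V_t$. Each such mode has at least $\nu m_t/2$ heavy slices. For a point $z=(\lambda,u_1,\dots,u_d)$, let $y_{i,a}(z)$ be the restriction of $u^{(i)}$ to the positions of $V_t$ in slice $(i,a)$.

Let $W=(W_{i,a})$ be a system of subspaces, each of dimension at most $n^{k-\gamma}$. We call $z$ *$\varepsilon$-stale for $W$* if every mode $i\le k+1$ has a heavy slice with $\operatorname{dist}(y_{i,a}(z),W_{i,a})\le\varepsilon$.

**Lemma 5.5 (Stale solutions are few).** *Let $t\ge2$. Fix $W$ and the entries outside $V_{t-1}$. The $2\delta_t$-stale solutions of good tensors with these entries can be covered by at most $2^{\nu m_{t-1}}$ sets of diameter at most $\rho_{t-1}/2$. For $t=1$ and $W=0$, no solution of a good tensor is $2\delta_1$-stale.*

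*Proof.* Since $\nu/2>k\theta$, (G2) shows that every heavy slice has $\|y_{i,a}(z)\|\ge n^{-d^2}$. This settles $t=1$.

For $t\ge2$, split the stale solutions into at most $n^d$ parts according to the witnessing slices $(i,a_i)$, $i\le k+1$. Put
$$
L=\lceil\log_2(1/\rho_{t-1})\rceil+1,\qquad h=\frac{\nu m_{t-1}}{2(d+1)L}=n^{1-o(1)} .
$$
Let $\tau\ge\rho_{t-1}/8$. We claim that a subset of one part has at most $2^h$ elements if it has diameter at most $4\tau$ and is $\tau$-separated in one component.

This is clear for the component $\lambda$. For the component $u_j$, put $i=j$ if $j\le k+1$, and $i=1$ otherwise. Apply Lemma 5.4 to the $k$ vectors $v_l|_{A_l^t}$ with $l\in[k+1]\setminus\{i\}$, taking for $D$ the slice $(i,a_i)$ of $V_t$. Lemma 5.3 gives condition 1 with $\eta=\rho_{t-1}n^{-d}/8$. By (G2) in the modes above $k+1$, the vector $y_{i,a_i}(z)$ equals their product on $D$ times a scalar of modulus at least $n^{-d^2}$. Condition 2 follows because $2\delta_tn^{d^2}\le\frac12(\eta/n)^k$. This proves the claim.

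Now choose a maximal $\tau$-separated subset in each component. This splits any subset of a part with diameter at most $4\tau$ into at most $2^{(d+1)h}$ sets of diameter at most $2\tau$. Each part has diameter at most $1$. After $L$ rounds of splitting we have at most $n^d2^{(d+1)hL}\le2^{\nu m_{t-1}}$ sets of diameter at most $\rho_{t-1}/2$. ∎

### 5.3. The lower bound

Let $F_t$ be the sequence of states at the ends of the blocks in $I_1,\dots,I_t$, with $F_0$ empty. It takes at most $2^{BS}$ values. Let $\mathcal H_t$ be the information consisting of $F_{t-1}$ and all entries outside $V_t$. Since $V_t$ is not read in $I_t$, the information $\mathcal H_t$ determines $F_t$.

Put $g_0=0$ and
$$
g_t=\sup_\Lambda\ \mathbb P\big(\mathcal X\text{ is good and }\operatorname{dist}(z(\mathcal X),\Lambda)<\rho_t\ \big|\ \mathcal H_t\big),
$$
where $\Lambda$ ranges over lists of at most $2^{\nu m_t}$ rational points. Conditional laws here are Gaussian measures restricted to the inputs that give the observed states.

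**Lemma 5.6 (One interval).** *For $1\le t\le T$, $\ \mathbb Eg_t\le4\,\mathbb Eg_{t-1}+3/n$.*

*Proof.* Fix the entries outside $V_1\cup\dots\cup V_T$. We prove the inequality conditionally on them. Let $x$ be the entries in $V_t$, let $\bar x$ be the entries in the other sets $V_{t'}$, and let $F=F_{t-1}$. By property 2 of Lemma 5.1, each event $\{F=f\}$ is a product set $R_f\times\bar R_f$. Thus $x$ and $\bar x$ are independent given $F$.

Choose a measurable list $\Lambda(F,\bar x)$ that comes within $1/n$ of the supremum defining $g_t$. This is possible because there are countably many lists. Say that $(x,\bar x)$ *succeeds* if the tensor is good and its solution is at distance less than $\rho_t$ from this list. Put
$$
\pi=\mathbb P(\text{success}\mid x,F),\qquad\bar g=\mathbb E[g_{t-1}\mid x,F],\qquad\Xi=\{\pi\ge\max(4\bar g,1/n)\}.
$$
Then $\mathbb Eg_t\le4\,\mathbb Eg_{t-1}+2/n+\mathbb P(\Xi)$. It remains to show that $\mathbb P(\Xi)\le1/n$.

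Put $M=\lfloor n^{k-\gamma}\rfloor$ if $t\ge2$, and $M=1$ if $t=1$. Given $(x,F)$, draw $\bar x_1,\dots,\bar x_M$ independently from the law of $\bar x$ given $F$. Suppose that all pairs $(x,\bar x_j)$ succeed, and let $\hat z_j$ be the first list point witnessing the $j$th success. Call $j$ *fresh* if $\hat z_j$ is not $\delta_t$-stale for the system
$$
W_{i,a}=\operatorname{span}\{y_{i,a}(\hat z_{j'}):j'<j\}.
$$
Let $\Gamma$ be the event that all pairs succeed and at least $M/2$ indices are fresh. We bound its probability from both sides.

*From below.* If $\hat z_j$ is $\delta_t$-stale, then the true solution is $2\delta_t$-stale. For $t=1$, Lemma 5.5 excludes this. For $t\ge2$, it shows for every $W$ that
$$
\mathbb P(\text{good and }2\delta_t\text{-stale for }W\mid\mathcal H_{t-1})\le g_{t-1}.
$$
The information $\mathcal H_{t-1}$ determines $(x,F)$. So the same probability given $(x,F)$ is at most $\bar g$.

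Fix $(x,F)\in\Xi$ and condition on all pairs succeeding, an event of probability at least $n^{-M}$. The samples remain independent. Given the earlier samples, each index fails to be fresh with probability at most $\bar g/\pi\le1/4$. Markov's inequality gives
$$
\mathbb P(\Gamma)\ge\tfrac12n^{-M}\,\mathbb P(\Xi).\tag{5.2}
$$

*From above.* Fix $f$ and $\bar x_1,\dots,\bar x_M$. Also fix one of the at most $2^{M\nu m_t}$ choices of list points, such that at least $M/2$ indices are fresh. For a fresh index, there is a mode in which every heavy slice receives a vector at distance more than $\delta_t$ from the span of its predecessors. Hence a single mode $i$ has at least $M\nu m_t/(4d)$ such pairs $(j,a)$.

If $\hat z_j$ witnesses a success, then row $a$ of the equation $X_{(i)}u^{(i)}=\lambda u_i$ holds at $\hat z_j$ up to $O(\rho_t)$. So the inner product of $y_{i,a}(\hat z_j)$ with slice $(i,a)$ of $x$ lies in an interval of length $O(\rho_t)$. This interval is determined by $\bar x_j$ and $\hat z_j$.

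Consider these conditions under the *unconditioned* Gaussian law of $x$. Different slices of mode $i$ are independent. Within a slice, each selected inner product has conditional standard deviation at least $\sigma n^{-d/2}\delta_t$ given the earlier ones. Each condition therefore has conditional probability $O(n^{d/2}\rho_t/\delta_t)\le1/n$.

Conditioning on $F=f$ multiplies probabilities by at most $1/\mathbb P(x\in R_f)\le1/\mathbb P(F=f)$. The number of values of $F$ is at most $2^{M\nu m_t}$. Indeed, for $t=1$ there is one value, and for $t\ge2$,
$$
BS\le n^{\alpha+o(1)}\le n^{k+1-\gamma-o(1)}=M\nu m_t .
$$
Summing over $f$ and the choices of list points gives
$$
\mathbb P(\Gamma)\le\big(4n^{-1/(4d)}\big)^{M\nu m_t}.
$$
Together with (5.2), this proves $\mathbb P(\Xi)\le1/n$. ∎

**Theorem 5.7 (Lower bound).** *Let $1\le k\le d-1$, $k\le\alpha<k+1$ and $p\le(\log n)^{1/4}$. Draw $\mathcal X$ from (3.1), and let $\mathcal Z^*$ be its best rank-one approximation. For every oblivious algorithm with $n^\alpha$ bits and cost $p$, the output satisfies*
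$$
\|\hat{\mathcal Z}-\mathcal Z^*\|>n^{-5d^2\varphi_k(p+2)}
$$
*with probability $1-o(1)$. This holds even if the algorithm knows $s_1,\dots,s_d$ and $\sigma$.*

*Proof.* Lemma 5.6 gives $\mathbb Eg_T\le4^T/n=o(1)$. The output is determined by $\mathcal H_T$. Form the point whose components are $\|\hat{\mathcal Z}\|$ and the normalized vectors $\hat Z_{(i)}s^{(i)}$. If $\mathcal X$ is good and $\|\hat{\mathcal Z}-\mathcal Z^*\|\le\rho_T/n$, this point is within $O(\rho_T/n)$ of $z(\mathcal X)$. A nearby rational point is then a successful list of length one. Therefore
$$
\mathbb P\big(\|\hat{\mathcal Z}-\mathcal Z^*\|\le\rho_T/n\big)\le\mathbb Eg_T+\mathbb P(\mathcal X\text{ is not good})=o(1).
$$
Finally, $\rho_T/n\ge n^{-5d^2\varphi_k(p+2)}$. ∎

When the output has rank one, (2.2) turns this into a lower bound on its excess reconstruction error.

**Corollary 5.8 (The trade-off).** *Fix $r\ge1$, $0<\mu\le1/(2\sqrt r+2)$, $1\le k\le d-1$ and $k<\alpha<k+1$. Let $p^*$ be the least cost of an oblivious algorithm with $n^\alpha$ bits that attains accuracy $n^{-b}$ with probability at least $2/3$ on every $\mu$-well-posed tensor. There is a constant $b_0$ such that (1.1) holds uniformly for*
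$$
b_0\le b\le\varphi_k\big((\log n)^{1/5}\big).
$$

*Proof.* For the upper bound, use Theorem 4.2 with the least $q$ such that $c\varphi_k(q)\ge b+1$.

For the lower bound, take (3.1) with $\sigma=1$ in dimension $n-r+1$, and pad it as in Proposition 3.1. The result is $\mu$-well-posed with probability $1-o(1)$. An algorithm of cost $p^*$ for the padded tensor gives one of cost at most $p^*+1$ for the original. Its memory exponent remains bounded away from $k+1$. The upper bound shows that this cost lies in the range of Theorem 5.7, which forces $5d^2\varphi_k(p^*+3)\ge b$. ∎

**Corollary 5.9 (Optimality of RPCD).** *Let $r=1$ and $b_0\le b\le(\log n)^{1/5}$. Start unit-step RPCD on (3.1) from unit vectors with $\langle s_i,u_i\rangle\ge1/2$. With probability $1-o(1)$, it attains accuracy $n^{-b}$ with cost $O(b)$ and $n^{1+o(1)}$ bits. For fixed $\alpha<2$, every oblivious algorithm with $n^\alpha$ bits needs cost $\Omega(b)$ on this distribution.*

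*Proof.* Assume (G1). Up to sign, RPCD replaces $u_i$ by the normalization of
$$
s_i+E_{(i)}u^{(i)}/\langle s^{(i)},u^{(i)}\rangle .
$$
This map preserves the starting region, is $O(\kappa)$-Lipschitz there, and fixes the solution. Each sweep thus reduces the error by a factor $O(1/n)$ and costs at most $d$ passes. Words of $O(b\log n)$ bits make rounding negligible. The lower bound is Theorem 5.7 with $k=1$. ∎

## 6. Conclusion

We determined the trade-off between memory and data-independent access for computing a best low multi-linear rank approximation. Latent tensors with $k$ uncompressed modes give order $k$ per pass. No choice of stored information or of oblivious schedule improves this order until the memory reaches $n^{k+1-o(1)}$. For $k\ge2$ the two bounds differ by only an additive constant number of passes.

Several questions remain. Our lower bound does not cover algorithms that choose positions according to the data, and it is proved only for cost up to $(\log n)^{1/4}$. For $r>1$ it uses padding, and we have not proved it for an arbitrary rank-$r$ signal plus noise. Algorithm 3.1 is optimal in reads, but we have not bounded the arithmetic of its inner minimization.
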